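\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sp}{\mathcal{S}_{dM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Consistency Proof for the Smooth and Locally Sparse Estimator in Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency theorem of Lin, Cao, Wang and Wang for the functional SCAD estimator. The proof compares the fitting criterion at two points and computes one variance. It needs no expansion of the penalty and no eigenvalue estimate, and it applies to every global minimizer. It covers, under the original conditions, every coefficient function that has a zero. For a coefficient function without zeros we add a restriction on the tuning parameter, and we show that the theorem is false without it. We also show that the companion theorem on the null region is false as stated, and we prove its conclusions under corrected conditions by a thresholding argument.
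\end{abstract}

\textit{keywords:} B-spline basis, consistency, functional SCAD, null region.

\section{Introduction}

This paper concerns the estimation of $\beta$ in the functional linear model
\[
Y_i=\mu+\int_0^T X_i(t)\beta(t)\dd t+\varepsilon_i,\qquad i=1,\dots,n.
\]
The $X_i$ are independent copies of a centered process $X$. The errors are independent $N(0,\sigma^2)$ variables, $\sigma>0$, and are independent of the $X_i$. Two questions arise for an estimator of $\beta$: whether it predicts consistently, and whether it vanishes where $\beta$ does.

The first question has a long history for estimators with a roughness penalty. Cardot et al.\ (2003) bounded the prediction error of a penalized B-spline estimator through the spectrum of its penalized Gram matrix. Crambes et al.\ (2009) and Yuan and Cai (2010) obtained optimal rates for smoothing splines. The second question was taken up by James et al.\ (2009) and Zhou et al.\ (2013), and recently by Hu and Cao (2026) for quantile regression.

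Lin et al.\ (2015) addressed both questions with their smooth and locally sparse (SLoS) estimator, which adds to the roughness penalty an integrated form of the SCAD penalty of Fan and Li (2001). Their Theorem~2 asserts that a consistent local minimizer exists, and their Theorem~3 that it recovers the null region. Their condition on the penalty is modelled on Fan and Peng (2004), where such conditions control a second-order expansion. Everything said below about these theorems refers to the arXiv text. We have not seen the supplementary file holding the original proofs, and we make no claim about the journal version (Lin et al., 2017).

Our proof of consistency starts from the observation that no expansion is needed. If $\beta$ has a zero and is not identically zero, the original conditions force the whole sparsity penalty to tend to zero uniformly. It then suffices to compare the global minimizer with one deterministic spline. The passage from empirical to population error is a single variance computation, whose bound is exactly the quantity assumed to vanish in the original conditions.

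The same observation shows that the null region theorem cannot be proved as stated, because the penalty is too weak to produce zeros. We prove that it fails, and we recover its conclusions under corrected conditions.

Several ingredients are standard. The two-point comparison is the basic inequality of penalized least squares (van de Geer, 2000). Comparing empirical and population covariances in a regularized norm is familiar from ridge regression (Caponnetto and De Vito, 2007; Hsu et al., 2014); Mourtada and Rosasco (2022) give another elementary treatment of that problem. A norm combining covariance and roughness appears in Yuan and Cai (2010). Minimizing over the true submodel and then checking local optimality is the usual route to oracle properties (Fan and Li, 2001). We do not know an earlier source for the thresholding inequality in Lemma~\ref{lem:threshold}.

Section~2 recalls the estimator. Section~3 states the theorems and Section~4 the counterexamples. Section~5 concludes. The proofs are in the appendices, and Appendix~A alone is the complete proof of consistency.

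\section{Methodology}

\subsection{Functional SCAD}

Fix $a>2$. For $\lambda>0$, the SCAD function on $[0,\infty)$ is given by $p_\lambda(0)=0$ and
\[
p_\lambda'(u)=\min\{\lambda,\ (a\lambda-u)_+/(a-1)\}.
\]
It is nondecreasing, concave, subadditive and $\lambda$-Lipschitz, and it equals $(a+1)\lambda^2/2$ for $u\ge a\lambda$. With $M$ the number of knot intervals, the functional SCAD term satisfies
\begin{equation}\label{eq:J}
0\le J(f):=\frac MT\int_0^Tp_\lambda(|f(t)|)\dd t\le\kappa:=\frac{(a+1)M\lambda^2}{2}.
\end{equation}

\subsection{Smoothing Spline Method}

Divide $[0,T]$ into equal closed intervals $I_1,\dots,I_M$. Let $\Sp$ be the space of splines of degree $d$ on this partition; its dimension is $M+d$. Write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,T]$, and $\D^m$ for the derivative of order $m\le d$. For $\theta=(u,f)\in\R\times\Sp$, put
\[
Z_i(\theta)=u+\ip{X_i}{f},\qquad
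Q_0(\theta)=\frac1n\sum_{i=1}^n\{Y_i-Z_i(\theta)\}^2+\gamma\|\D^mf\|^2 .
\]
The quadratic part of $Q_0$ is the square of the seminorm given by
\[
|\theta|_n^2=\frac1n\sum_{i=1}^nZ_i(\theta)^2+\gamma\|\D^mf\|^2 .
\]
Being a least squares criterion, $Q_0$ has a minimizer $\tilde\theta=(\tilde\mu,\tilde\beta)$, and
\begin{equation}\label{eq:pyth}
Q_0(\theta)=Q_0(\tilde\theta)+|\theta-\tilde\theta|_n^2 .
\end{equation}

\subsection{The SLoS Estimator}

A SLoS estimator $\hat\theta=(\hat\mu,\hat\beta)$ is a local minimizer over $\R\times\Sp$ of
\[
Q(\theta)=Q_0(\theta)+J(f).
\]
The parameters $M$, $\gamma$ and $\lambda$ are deterministic and depend on $n$. Throughout, $M\to\infty$. This is implicit in Lin et al.\ (2015), since a fixed spline space cannot approximate a general $\beta$.

\section{Theoretical Properties}

Let $\Gamma$ be the covariance operator of $X$, and put
\[
\|f\|_\Gamma^2=\E\ip Xf^2,\qquad \|f\|_{\Gamma_n}^2=\frac1n\sum_{i=1}^n\ip{X_i}f^2 .
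\]
Let $N(f)$ be the zero set of $f$, $N^\circ(f)$ its interior, and $S(f)$ its complement in $[0,T]$. The support of $f$ is the closure of $S(f)$. Let $N^\epsilon(f)$ be the set of points at distance less than $\epsilon$ from $N(f)$, and $S^{-\epsilon}(f)=[0,T]\setminus N^\epsilon(f)$. The conditions of Lin et al.\ (2015) are as follows.
\begin{itemize}
\item[(C1)] $\|X\|\le c_1$ almost surely.
\item[(C2)] $\beta^{(p')}$ is H\"older continuous with exponent $\nu\in[0,1]$, and $p=p'+\nu$ satisfies $3/2<p\le d$.
\item[(C3)] $\lambda\to0$, and
\[
\int_{S(\beta)}p_\lambda'(|\beta|)^2=O(n^{-1/2}M^{-1}),\qquad
\int_{S(\beta)}p_\lambda''(|\beta|)^2=o(M^{-3}n^{-2}).
\]
\item[(C4)] $M/(n\gamma)\to0$ and $\gamma=o(n^{-1/2})$.
\end{itemize}
Condition (C3) can be met for every continuous $\beta$, because both integrals tend to zero as $\lambda\downarrow0$.

Our main result is the consistency theorem.

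\begin{theorem}\label{thm:cons}
Assume (C1)--(C4). If $\beta$ has no zero in $[0,T]$, assume also that $M\lambda^2\to0$. Then $Q$ attains its global minimum, and every global minimizer satisfies
\[
\|\hat\beta-\beta\|_{\Gamma_n}=o_P(1),\qquad \|\hat\beta-\beta\|_\Gamma=o_P(1),\qquad \hat\mu-\mu=o_P(1).
\]
\end{theorem}

For every $\beta$ with a zero, and so for every locally sparse $\beta$, this is Theorem~2 of Lin et al.\ (2015) with the same hypotheses and a stronger conclusion. The operator $\Gamma$ may be singular, and $m$ may exceed $p$.

For $\beta$ without zeros, (C3) says only that $\lambda\to0$. The original wording of (C3) asks for the existence of a suitable sequence $\lambda$. If that sequence may be chosen, then $\lambda=1/M$ will do, and Theorem~\ref{thm:cons} gives the original statement for all $\beta$. If every sequence $\lambda\to0$ is to be allowed, the original statement is false by Proposition~\ref{prop:nozero} below.

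For the null region we replace (C3) by
\begin{itemize}
\item[(C3$'$)] $\gamma M^{2m}\to0$, \ $M\lambda^2\to0$, \ and \ $\gamma+M^{-2p}=O(M\lambda^2)$.
\end{itemize}

\begin{theorem}\label{thm:null}
Assume (C1), (C2), (C3$'$) and (C4). There is an estimator $\hat\theta$ that satisfies the three limits of Theorem~\ref{thm:cons} and, with probability tending to one, is a local minimizer of $Q$. It has the following properties for every $\epsilon>0$.
\begin{itemize}
\item[(i)] For each $t$ outside the support of $\beta$, $\hat\beta(t)=0$ for all large $n$. Also $N^\circ(\beta)\subset N^\epsilon(\hat\beta)$ for all large $n$.
\item[(ii)] If moreover $m\ge1$, $\Gamma$ is injective and $M\lambda^2=O(\gamma)$, then $\|\hat\beta-\beta\|_\infty=o_P(1)$, and $S^{-\epsilon}(\beta)\subset S(\hat\beta)$ with probability tending to one.
\end{itemize}
\end{theorem}

Parts (i) and (ii) contain all the conclusions of Theorem~3 of Lin et al.\ (2015). Whenever $1\le m<p$, all the tuning conditions hold for
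\[
M=\lceil n^\alpha\rceil,\qquad\gamma=M^{-2p},\qquad\lambda=M^{-p-1/2},\qquad \frac1{4p}<\alpha<\frac1{2p+1}.
\]
Injectivity of $\Gamma$ is just identifiability of $\beta$; no rate is imposed on the eigenvalues.

\section{Counterexamples}

Theorem~3 of Lin et al.\ (2015) asserts that, under (C1)--(C4), $\hat\beta(t)=0$ with probability tending to one at each $t$ outside the support of $\beta$. In the identifiable case the opposite happens, for every admissible choice of the tuning parameters.

\begin{proposition}\label{prop:fail}
Assume (C1)--(C4), $m\ge1$, and that $\Gamma$ is injective. Suppose that $\beta$ has a zero but is not identically zero. Then, for each $t\in[0,T]$, the probability that some local minimizer of $Q$ has $\hat\beta(t)=0$ tends to zero.
\end{proposition}

For instance, take $T=1$, $d=3$, $m=2$, $\beta(t)=(t-1/2)_+^3$ and $X=\sum_{k\ge0}2^{-k}\xi_kL_k$. Here the $\xi_k$ are independent symmetric random signs and the $L_k$ are the orthonormal Legendre polynomials on $[0,1]$.

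The next example shows that the added restriction in Theorem~\ref{thm:cons} cannot be dropped, even if only a local minimizer is sought.

\begin{proposition}\label{prop:nozero}
Let $T=1$, $d=3$, $m=2$, $X=\xi_0L_0+\xi_1L_1$, $\beta(t)=t^2+1/12$, and
\[
M=\lceil n^{2/5}\rceil,\qquad\gamma=n^{-11/20},\qquad\lambda=1/\log n .
\]
Then (C1)--(C4) hold. With probability tending to one, every local minimizer of $Q$ has $\|\hat\beta\|_\infty<2\lambda$. Since $\|\beta\|_\Gamma>0$, no local minimizer is consistent.
\end{proposition}

\section{Concluding Remarks}

Consistency of the SLoS estimator depends very little on the form of the SCAD function. Once $M\lambda^2\to0$ is known, the proof needs only (C1), $\beta\in L^2$, errors of finite variance, $M\to\infty$, $\gamma\to0$ and $M/(n\gamma)\to0$.

Exact zeros require a lower bound on $\lambda$, which (C3$'$) supplies and (C3) rules out. We do not claim that (C3$'$) is the weakest such condition. Theorem~\ref{thm:null} is an existence statement about a local minimizer. It does not say that this minimizer is the global one, or that a given algorithm finds it.

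\appendix
\section{Proof of Theorem~\ref{thm:cons}}

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We take $n$ large enough that $\gamma\le1$. The first two lemmas are stated for a deterministic linear subspace $V\subset\Sp$. In this appendix only $V=\Sp$ is needed.

\begin{lemma}\label{lem:exist}
$Q$ attains its minimum on $\R\times V$.
\end{lemma}

\begin{proof}
Let $\theta_k=(u_k,f_k)$ be a minimizing sequence. If it has a bounded subsequence, continuity finishes the proof. Otherwise, normalize $\theta_k$ in any norm and pass to a limit $(v,g)\ne0$ along a subsequence. Since $Q_0(\theta_k)$ is bounded, $|(v,g)|_n=0$. Thus $\D^mg=0$, and $g\ne0$, since $g=0$ would force $v=0$. So $g$ is a nonzero polynomial, $|f_k|\to\infty$ almost everywhere, and $J(f_k)\to\kappa$. Hence $\inf Q\ge\min Q_0+\kappa$ on $\R\times V$. By \eqref{eq:J}, a minimizer of $Q_0$ on $\R\times V$ then minimizes $Q$.
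\end{proof}

\begin{lemma}\label{lem:basic}
Assume (C1), and let $s\in V$ be deterministic. Every minimizer $\hat\theta$ of $Q$ on $\R\times V$ satisfies
\[
|\hat\theta-(\mu,s)|_n^2=O_P\big(M/n+\|s-\beta\|^2+\gamma\|\D^ms\|^2+J(s)\big).
\]
The same bound holds for minimizers of $Q_0$.
\end{lemma}

\begin{proof}
Let $r_i=\varepsilon_i+\ip{X_i}{\beta-s}$ be the residuals at $(\mu,s)$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the space of vectors $(Z_i(\theta))_{i\le n}$. It depends only on the covariates and has rank at most $M+d+1$. So $R^2=n^{-1}|\Pi r|^2+\gamma\|\D^ms\|^2$ satisfies
\[
\E R^2\le\sigma^2(M+d+1)/n+c_1^2\|s-\beta\|^2+\gamma\|\D^ms\|^2 .
\]
Put $\Delta=\hat\theta-(\mu,s)$. Expanding $Q(\hat\theta)\le Q(\mu,s)$ and using $J\ge0$ and the Cauchy--Schwarz inequality gives
\[
|\Delta|_n^2\le\frac2n\sum_ir_iZ_i(\Delta)-2\gamma\ip{\D^ms}{\D^m(\hat\beta-s)}+J(s)\le2R|\Delta|_n+J(s).
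\]
Hence $|\Delta|_n^2\le4R^2+2J(s)$. For $Q_0$, omit $J$.
\end{proof}

Since $X$ is centered, the population version of $|\theta|_n^2$ is
\[
|\theta|_*^2:=\E|\theta|_n^2=u^2+\|f\|_\Gamma^2+\gamma\|\D^mf\|^2 .
\]

\begin{lemma}\label{lem:compare}
Assume (C1) and (C4). On an event $\mathcal E_n$ that depends only on the covariates and has probability tending to one,
\[
\tfrac12|\theta|_*^2\le|\theta|_n^2\le\tfrac32|\theta|_*^2\qquad\text{for all }\theta\in\R\times\Sp .
\]
\end{lemma}

\begin{proof}
By Taylor's formula, each $f\in\Sp$ is $q+\rho$, with $q$ a polynomial of degree less than $m$ and $\|\rho\|\le C\|\D^mf\|$. On this fixed finite-dimensional space of polynomials, the seminorms $\operatorname{ess\,sup}|\ip Xq|$ and $\|q\|_\Gamma$ have the same kernel, so they are equivalent. Since $\|q\|_\Gamma\le\|f\|_\Gamma+c_1\|\rho\|$, we get $|\ip Xf|\le C(\|f\|_\Gamma+\|\D^mf\|)$ almost surely. Thus, for each $\theta$,
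\begin{equation}\label{eq:lev}
Z_i(\theta)^2\le C|\theta|_*^2/\gamma\qquad\text{almost surely.}
\end{equation}
In particular, the kernel of $|\cdot|_*$ lies almost surely in that of $|\cdot|_n$, and we may work modulo this kernel.

Choose a basis $e_1,\dots,e_K$ that is orthonormal for $|\cdot|_*$, where $K\le M+d+1$, and put $z_i=(Z_i(e_k))_{k\le K}$. Then $\E|z_i|^2\le K$. Applying \eqref{eq:lev} to a countable dense set of unit vectors gives $|z_i|^2\le C/\gamma$ almost surely. For $\theta=\sum_kv_ke_k$ we have $|\theta|_*=|v|$ and
\[
|\theta|_n^2-|\theta|_*^2=v^\top Hv,\qquad H=\frac1n\sum_i\big(z_iz_i^\top-\E z_iz_i^\top\big).
\]
By independence, the Frobenius norm of $H$ satisfies
\[
\E\|H\|_F^2\le\frac{\E|z_1|^4}{n}\le\frac{CK}{n\gamma}\to0 .
\]
Take $\mathcal E_n=\{\|H\|_F\le1/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Suppose first that $\beta$ has a zero but is not identically zero. By (C2), $\beta$ is Lipschitz, with constant $L$ say. For large $n$, $|\beta|$ takes every value in $(\lambda,a\lambda)$, so the set $\{\lambda<|\beta|<a\lambda\}$ has measure at least $(a-1)\lambda/L$. On this set $p_\lambda''(|\beta|)=-1/(a-1)$. Therefore (C3) gives
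\begin{equation}\label{eq:tiny}
\lambda=o(M^{-3}n^{-2}).
\end{equation}
So $\kappa\to0$. If $\beta$ has no zero, then $\kappa\to0$ by assumption.

Next we find splines $s=s_n$ with
\begin{equation}\label{eq:approx}
\|s-\beta\|^2+\gamma\|\D^ms\|^2+J(s)\to0 .
\end{equation}
If $\beta\equiv0$, take $s=0$. Otherwise $J(s)\le\kappa\to0$ for any $s$, and we let $s$ minimize the sum of the first two terms. Given a polynomial $g$, approximate $\D^dg$ by a step function on the knot intervals and integrate $d$ times. This yields splines that converge uniformly to $g$ and have bounded $m$th derivatives. Since $\gamma\to0$, the minimum has upper limit at most $\|g-\beta\|^2$. By the Weierstrass theorem this is arbitrarily small, which proves \eqref{eq:approx}.

A global minimizer exists by Lemma~\ref{lem:exist}. By Lemma~\ref{lem:basic}, \eqref{eq:approx} and $M/n\to0$, the difference $\Delta=\hat\theta-(\mu,s)$ has $|\Delta|_n=o_P(1)$. By Lemma~\ref{lem:compare}, $|\Delta|_*=o_P(1)$. Now $|\hat\mu-\mu|$ and $\|\hat\beta-s\|_\Gamma$ are at most $|\Delta|_*$, and on $\mathcal E_n$
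\[
\|\hat\beta-s\|_{\Gamma_n}^2\le|(0,\hat\beta-s)|_n^2\le\tfrac32|\Delta|_*^2 .
\]
Finally, $\|s-\beta\|_\Gamma$ and $\|s-\beta\|_{\Gamma_n}$ are at most $c_1\|s-\beta\|\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:null}}

Extend the equally spaced knots beyond $[0,T]$, and let $B_1,\dots,B_{M+d}$ be the resulting B-spline basis of $\Sp$. These functions are nonnegative and sum to one on $[0,T]$. Call an index $k$ \emph{active} on $I_j$ if $B_k$ is not identically zero there. Each interval has $d+1$ active indices, and each index is active on at most $d+1$ intervals. After rescaling, the active B-splines on every interval form the same basis of the polynomials of degree at most $d$.

For $f=\sum_kb_kB_k$, let $b_j^*$ be the largest $|b_k|$ with $k$ active on $I_j$. Equivalence of norms on polynomials gives
\begin{equation}\label{eq:stable}
c_0b_j^*\le\frac MT\int_{I_j}|f|\le\sup_{I_j}|f|\le b_j^*,\qquad
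\sup_{I_j}|\D^mf|\le CM^m\sup_{I_j}|f|,
\end{equation}
where $c_0>0$ depends only on $d$. There is also a function $\delta$, depending only on $d$, such that
\begin{equation}\label{eq:sublevel}
\frac MT\meas\{t\in I_j:|f(t)|<\eta b_j^*\}\le\delta(\eta),\qquad\lim_{\eta\downarrow0}\delta(\eta)=0 .
\end{equation}
Indeed, any sequence of rescaled polynomials $q_l$ with largest coefficient of modulus one has a subsequence converging to some $q\ne0$. If $\eta_l\to0$, the indicators of $\{|q_l|<\eta_l\}$ tend to zero along it, except at the finitely many zeros of $q$. So their integrals tend to zero.

\begin{lemma}\label{lem:threshold}
There are constants $A\ge1$ and $c_2>0$, depending only on $a$ and $d$, with the following property. Given $f=\sum_kb_kB_k$, call $I_j$ \emph{small} if $b_j^*\le A\lambda$. Let $\mathcal K$ be the set of indices that are active on some small interval, and let $h=\sum_{k\in\mathcal K}b_kB_k$. Then $f-h$ vanishes on every small interval, and
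\[
J(f)-J(f-h)\ge c_2\lambda\sum_{k\in\mathcal K}|b_k| .
\]
\end{lemma}

\begin{proof}
Define $h_j^*$ for $h$ as $b_j^*$ was defined for $f$, and put $W=\sum_{k\in\mathcal K}p_\lambda(|b_k|)$. Counting active indices gives
\[
\sum_{I_j\text{ small}}p_\lambda(h_j^*)\ge\frac W{d+1},\qquad\sum_{j=1}^Mp_\lambda(h_j^*)\le(d+1)W .
\]
Recall that $J(f)$ is the sum of the averages of $p_\lambda(|f|)$ over the intervals.

On a small interval, $f=h$. Concavity gives $h_j^*\,p_\lambda(|f|)\ge p_\lambda(h_j^*)|f|$ there. By \eqref{eq:stable}, subtracting $h$ lowers the average by at least $c_0p_\lambda(h_j^*)$.

On any other interval, $p_\lambda(|f|)$ is already maximal wherever $|f|\ge a\lambda$. Elsewhere it rises by at most $p_\lambda(h_j^*)$, by subadditivity. Since $b_j^*>A\lambda$, \eqref{eq:sublevel} shows that the average rises by at most $\delta(a/A)p_\lambda(h_j^*)$. Summing,
\[
J(f)-J(f-h)\ge\Big\{\frac{c_0}{d+1}-(d+1)\delta(a/A)\Big\}W .
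\]
Fix $A\ge1$ so large that the factor in braces is positive. For $u\le A\lambda$, concavity gives $p_\lambda(u)\ge u\,p_\lambda(A\lambda)/(A\lambda)\ge\lambda u/A$. Hence $W\ge(\lambda/A)\sum_{k\in\mathcal K}|b_k|$.
\end{proof}

The next lemma is a form of Ehrling's inequality.

\begin{lemma}\label{lem:ehrling}
Let $m\ge1$ and let $\Gamma$ be injective. For every $\eta>0$ there is $C_\eta$ such that
\[
\|f\|_\infty\le\eta\|\D^mf\|+C_\eta\|f\|_\Gamma\qquad\text{for all $f$ in the Sobolev space }H^m[0,T].
\]
\end{lemma}

\begin{proof}
Otherwise there are $f_k$ with $\|f_k\|_\infty=1$, $\|\D^mf_k\|\le1/\eta$ and $\|f_k\|_\Gamma\to0$. Their Taylor remainders of order $m$ are uniformly bounded and equicontinuous, so their Taylor polynomials are bounded too. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to some $f$. Then $\|f\|_\infty=1$ and $\|f\|_\Gamma=0$, contradicting injectivity.
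\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Call $I_j$ \emph{null} if $I_j\subset N(\beta)$. Let $V$ be the space of splines that vanish on all null intervals. By Lemma~\ref{lem:exist}, $Q$ has a minimizer $\hat\theta$ on $\R\times V$.

\emph{Step 1: consistency.} We use the Jackson theorem for splines (de Boor, 2001, Chapter~XII): under (C2), some element of $\Sp$ is within $CM^{-p}$ of $\beta$ in the supremum norm. By \eqref{eq:stable}, its coefficients that are active on null intervals are $O(M^{-p})$. Deleting them gives $s\in V$ with $\|s-\beta\|_\infty\le CM^{-p}$.

On each $I_j$, the spline $s$ is within $CM^{-p}$ of a Taylor polynomial of $\beta$ of degree $p'\le d$, whose derivatives are uniformly bounded. Applying the last bound in \eqref{eq:stable} to the difference gives $\|\D^ms\|_\infty\le C(1+M^{m-p})$. By (C3$'$) and (C4), every term in the bound of Lemma~\ref{lem:basic} is now $O(M\lambda^2)$. Hence
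\begin{equation}\label{eq:rate}
|\hat\theta-(\mu,s)|_n+|\tilde\theta-(\mu,s)|_n=O_P(M^{1/2}\lambda)=o_P(1).
\end{equation}
The three limits follow as in the last paragraph of Appendix~A.

\emph{Step 2: local minimality.} Let $\omega=\max_k|(0,B_k)|_n$. By the Cauchy--Schwarz inequality and \eqref{eq:stable},
\[
M\omega^2\le\frac Cn\sum_{i=1}^n\max_k\int_{S(B_k)}X_i^2+C\gamma M^{2m}.
\]
The sets $S(B_k)$ have length $O(1/M)$, so the expectation of the first term tends to zero by dominated convergence. Thus $\omega=o_P(M^{-1/2})$.

Let $\theta=(u,f)$ be so close to $\hat\theta$ that $|\theta-\hat\theta|_n\le\lambda$ and all coefficients of $f-\hat\beta$ have modulus at most $\lambda$. Then every null interval is small for $f$, so the function $h$ of Lemma~\ref{lem:threshold} satisfies $f-h\in V$. We have $|(0,h)|_n\le\omega\sum_{k\in\mathcal K}|b_k|$. We also have $|(0,h)|_n\le C\lambda$, by $\|h\|_\infty\le A\lambda$, \eqref{eq:stable} and $\gamma M^{2m}\to0$. So \eqref{eq:pyth} gives
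\begin{align*}
Q_0(u,f-h)-Q_0(u,f)&\le|(0,h)|_n\big\{2|\theta-\tilde\theta|_n+|(0,h)|_n\big\}\\
&\le\omega\big\{2|\hat\theta-\tilde\theta|_n+C\lambda\big\}\sum_{k\in\mathcal K}|b_k| .
\end{align*}
The factor in front of the sum does not depend on $\theta$, and it is $o_P(\lambda)$ by \eqref{eq:rate}. With probability tending to one it is less than $c_2\lambda$. Lemma~\ref{lem:threshold} then gives, for all such $\theta$,
\[
Q(u,f)\ge Q(u,f-h)\ge Q(\hat\theta).
\]
So $\hat\theta$ is a local minimizer on $\R\times\Sp$.

\emph{Step 3: the two regions.} A point outside the support of $\beta$ lies in a null interval for all large $M$, and $\hat\beta$ vanishes there. The bounded set $N^\circ(\beta)$ is covered by the $\epsilon$-neighborhoods of finitely many of its points, and each of these points is outside the support. This proves (i).

Under the assumptions of (ii), \eqref{eq:rate} gives $\|\D^m(\hat\beta-s)\|=O_P(1)$. Since $\|\hat\beta-s\|_\Gamma=o_P(1)$, Lemma~\ref{lem:ehrling} with $\eta$ arbitrarily small gives $\|\hat\beta-s\|_\infty=o_P(1)$. Hence $\|\hat\beta-\beta\|_\infty=o_P(1)$. On the compact set $S^{-\epsilon}(\beta)$, $|\beta|$ is bounded away from zero, and (ii) follows.
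\end{proof}

\section{Proofs of the Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Work on $\mathcal E_n$. By Lemmas~\ref{lem:compare} and~\ref{lem:ehrling},
\begin{equation}\label{eq:sup}
\gamma\|f\|_\infty^2\le C|(u,f)|_n^2 ,
\end{equation}
so $|\cdot|_n$ is a norm. Let $\hat\theta$ be any local minimizer, and move to $\hat\theta+\tau(\tilde\theta-\hat\theta)$ with $\tau>0$ small. By \eqref{eq:pyth}, $Q_0$ falls by $(2\tau-\tau^2)|\hat\theta-\tilde\theta|_n^2$, while $J$ rises by at most $\tau M\lambda\|\hat\beta-\tilde\beta\|_\infty$. Hence $2|\hat\theta-\tilde\theta|_n^2\le M\lambda\|\hat\beta-\tilde\beta\|_\infty$. By \eqref{eq:sup}, (C4) and \eqref{eq:tiny},
\[
\|\hat\beta-\tilde\beta\|_\infty\le CM\lambda/\gamma=o(1/n).
\]
For large $n$, then, $\hat\beta(t)=0$ implies $|\tilde\beta(t)|\le1/n$.

Let $w$ represent the functional $(u,f)\mapsto f(t)$ in the inner product of $|\cdot|_n$. The normal equations give $\tilde\beta(t)=n^{-1}\sum_iY_iZ_i(w)$. Given the covariates, this is normal with variance $\sigma^2n^{-2}\sum_iZ_i(w)^2$. Evaluating the functional at $u=0$, $f\equiv1$ gives
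\[
1=\frac1n\sum_iZ_i(w)\ip{X_i}1\le c_1\sqrt T\Big\{\frac1n\sum_iZ_i(w)^2\Big\}^{1/2}.
\]
So the variance is at least $\sigma^2/(c_1^2Tn)$, and the conditional probability that $|\tilde\beta(t)|\le1/n$ is $O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nozero}]
Conditions (C1), (C2) and (C4) are immediate. Both integrals in (C3) vanish once $a\lambda<1/12$.

Here $\|f\|_\Gamma$ is the $L^2$ norm of the projection of $f$ onto the linear functions. Taylor's formula therefore gives $\|f\|_\infty+\|f'\|_\infty\le C(\|f\|_\Gamma+\|f''\|)$, and on $\mathcal E_n$
\begin{equation}\label{eq:c1}
\gamma(\|f\|_\infty+\|f'\|_\infty)^2\le C|(u,f)|_n^2 .
\end{equation}
Projecting $f$ preserves the fitted values and removes the roughness, so $\tilde\beta$ is the linear function fitted by ordinary least squares. It converges uniformly in probability to the projection of $\beta$, which is $t-1/12$.

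We work on the event where $\mathcal E_n$ holds, $n^{-1}\sum_iY_i^2\le\E Y_1^2+1$, $\tilde\beta(0)<-1/24$ and $\tilde\beta(1)>1/2$. Its probability tends to one. Suppose that $\theta=(u,f)$ is a local minimizer with $\|f\|_\infty\ge2\lambda$. We derive a contradiction for large $n$.

First, the derivative of $Q(\tau\theta)$ vanishes at $\tau=1$, so
\[
2|\theta|_n^2+M\int_0^1p_\lambda'(|f|)|f|=\frac2n\sum_iY_iZ_i(\theta)\le C+|\theta|_n^2 .
\]
Thus $M\int p_\lambda'(|f|)|f|\le C$ and, by \eqref{eq:c1}, $\|f'\|_\infty\le C\gamma^{-1/2}$. If $|f|\le\lambda$ somewhere, the set $\{\lambda<|f|<2\lambda\}$ has measure at least $c\lambda\gamma^{1/2}$. On that set $p_\lambda'(|f|)|f|\ge c\lambda^2$, because $a>2$. This gives $M\lambda^3\gamma^{1/2}\le C$, whereas $M\lambda^3\gamma^{1/2}\ge n^{1/8}/\log^3n$. Hence $|f|>\lambda$ everywhere, and $f$ has constant sign.

Second, let $G=\{|f|<a\lambda\}$ and let $h$ be $L_2$ or $L_3$. Since $\ip{X_i}h=0$, local minimality in the directions $\pm h$ gives, for small $\tau>0$,
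\[
0\le2\gamma\|h''\|^2+M\int_0^1\frac{p_\lambda(|f+\tau h|)+p_\lambda(|f-\tau h|)-2p_\lambda(|f|)}{\tau^2}.
\]
The integrand is nonpositive by concavity, and on $G$ it tends to $-h^2/(a-1)$ as $\tau\to0$. Fatou's lemma gives $M\int_Gh^2\le C\gamma$. As $L_2$ and $L_3$ have no common zero, $M\meas G\le C\gamma$.

Third, $Q$ is differentiable at $\theta$, and its derivative in the direction $\tilde\theta-\theta$ vanishes. Since $p_\lambda'(|f|)=0$ outside $G$,
\[
2|\theta-\tilde\theta|_n^2\le M\lambda\,(\meas G)\,\|f-\tilde\beta\|_\infty\le C\gamma\lambda\|f-\tilde\beta\|_\infty .
\]
By \eqref{eq:c1}, $\|f-\tilde\beta\|_\infty\le C\lambda\to0$. So $f(0)<0<f(1)$, which contradicts the constant sign of $f$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 331--368.

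Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline estimators for the functional linear model. \emph{Statistica Sinica}, 13, 571--591.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. \emph{Annals of Statistics}, 37, 35--72.

de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96, 1348--1360.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. \emph{Annals of Statistics}, 32, 928--961.

Hsu, D., Kakade, S. M. and Zhang, T. (2014). Random design analysis of ridge regression. \emph{Foundations of Computational Mathematics}, 14, 569--600.

Hu, B. and Cao, J. (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.

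James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. \emph{Annals of Statistics}, 37, 2083--2108.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2015). A smooth and locally sparse estimator for functional linear regression via functional SCAD penalty. arXiv:1510.08547.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. \emph{Journal of Computational and Graphical Statistics}, 26, 306--318.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. \emph{Annals of Statistics}, 38, 3412--3444.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. \emph{Statistica Sinica}, 23, 25--50.

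\endgroup
\end{document}
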